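# Exact Formulations in the Original Variable Space for Multi-Mode Hybrid System Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider one period of a hybrid control problem with linear dynamics, bounded states and controls, and a convex quadratic cost. Its convex hull in the original variables is known for two modes and a scalar state. We describe the hull for any number of modes, any state and control dimensions, and arbitrary dynamics and positive semidefinite cost matrices. The description consists of linear feasibility cuts, whose number does not depend on the number of modes, and a new class of convex cuts. For $m+1$ modes and a fixed total dimension $d$ of state and control, $O(m^d)$ cuts suffice. Exact separation takes polynomial time even when $d$ is not fixed. We prove that the exponent $d$ is optimal, and that closed-form descriptions of bounded depth grow exponentially with the state dimension already for two modes.

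**Index Terms**—Hybrid system control, convex hull, disjunctive programming, copositive matrices, formulation size.

## I. Introduction

A controller for a hybrid system selects a discrete operating mode along with continuous inputs. In model predictive control, these decisions are recomputed at every sampling instant from an $n$-period hybrid control problem (HCP):

$$
\begin{aligned}
\min\ & \sum_{t=1}^{n+1}x_t^\top Q_tx_t+\sum_{t=1}^{n}\left(y_t^\top R_ty_t+z_t^\top S_tz_t\right)\\
\text{s.t. }\ & x_{t+1}=A_tx_t+B_ty_t+C_tz_t+f_t, && t\in[n],\\
& G_tz_t\le y_t\le H_tz_t,\quad z_t\in\{0,e_1,\dots,e_m\}, && t\in[n],\\
& \ell_t\le x_t\le u_t, && t\in[n+1].
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^{d_x}$ is the state, $y_t\in\mathbb R^{d_y}$ is the control, and $z_t$ selects one of $m+1$ modes. The cost matrices are positive semidefinite and all bounds are finite. Branch-and-bound methods for (1) benefit from strong relaxations that do not copy the continuous variables for each mode.

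Lee, Im and Atamtürk [1] construct such relaxations one period at a time. For $d_x=m=1$, their feasibility cuts and nonlinear cut give the single-period convex hull in the original variables. Beyond this case they obtain valid inequalities. For $d_x>1$, they assume a diagonal state cost and relax the projection problem. For $m>1$, they merge the modes into two groups and leave the projection of the full disjunction open.

*Contributions.* We carry out this projection for all $d_x$, $d_y$ and $m$. Let $d=d_x+d_y$.

1. We introduce *distance cuts*. For fixed dimensions, $O(1)$ feasibility cuts and $O(m^d)$ distance cuts describe the single-period hull (Theorem 6). Violated cuts can be found in polynomial time in all dimensions (Proposition 9).
2. We show that a new class of cuts is needed. No finite family of cuts of the form in [1] suffices for three modes, and two-way disjunctions can lose a factor of $m/8$ (Remarks 4 and 5).
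3. We prove matching lower bounds. Descriptions by polynomial inequalities need total degree $\Omega(m^d)$ (Proposition 10). For $d_x,d_y\ge2$, nesting sums, products and maxima to any fixed depth does not lower the exponent. For two modes, such descriptions need length $2^{\Omega(d_x)}$ (Corollary 12).

Section II discusses related work. Section III develops the cuts and the hull description, and Section IV gives the lower bounds. Section V concludes. The more technical proofs are in the Appendix.

## II. Literature review

Disjunctive programming represents the convex hull of a union of convex sets with one copy of the variables per set [2], [3]. It underlies the strong hybrid control formulations in [4], [5]. A multi-period hull for problems without bounds or quadratic control costs is given in [6], and decision diagrams are used to convexify quadratic problems with indicators in [7]. All of these are extended formulations.

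Fewer hulls are known in the original space. They include the perspective reformulation [8], [9] and bivariate quadratic sets with indicators [10], [11]. Vielma [12] gives a general method that covers the normal directions by simpler disjunctions. It yields explicit formulas for sets with homothetic, orthogonal or monotone structure. For unions of polytopes, Kis and Horváth [13] characterize the facets when a network representation exists, and Qu and Lee [14] enumerate them in polynomial time in fixed dimension. Lower bounds for linear formulations appear in [15]. To our knowledge, no explicit finite description in the original space has been given for a general disjunction of convex quadratic programs.

Our proofs use several existing ideas. Describing a Minkowski sum through its edge directions is classical [16]; see also [17]. Critical regions come from parametric quadratic programming [18], and we use them to cover the normal directions in the spirit of [12]. Anstreicher and Burer [19] convexify quadratic forms by triangulating the domain and using the completely positive cone. We use a similar device in the space of multipliers. The variance identity (7) is familiar from proofs of Kirszbraun's theorem. The nested zigzags in Appendix D adapt the zonotope construction of Rörig, Witte and Ziegler [20] to piecewise quadratic functions.

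## III. Exact formulation of the single-period HCP

We define the cuts in Section III-A and discuss the scalar case in Section III-B. Section III-C proves the general result. Sections III-D and III-E treat separation and multiple periods.

### A. Two classes of valid cuts

Let $\mathbf X$ be the set of $(x_1,x_2,y,z,w)$ satisfying

$$
\begin{aligned}
& w\ge x_1^\top Q_1x_1+x_2^\top Q_2x_2+y^\top Ry+z^\top Sz,\\
& x_2=Ax_1+By+Cz+f,\qquad Gz\le y\le Hz,\\
& \ell_t\le x_t\le u_t\ \ (t=1,2),\qquad z\in\{0,e_1,\dots,e_m\}.
\end{aligned}\tag{2}
$$

The sets studied in [1] correspond to $Q_1=0$. Write $K=\{0,\dots,m\}$, $z_0=1-\mathbf 1^\top z$ and $v=(x_1,y)\in\mathbb R^d$. Let $\mathcal L$ be the set of points that satisfy the dynamics equation and $z_k\ge0$ for all $k\in K$.

After eliminating $x_2$, mode $k$ restricts $v$ to a polytope $P_k$ and has a cost $q_k(v)$. If $P_k$ is empty, we fix $z_k=0$ and remove $k$ from $K$. The constraint normals of every $P_k$ lie in $\pm\mathcal E$, where $\mathcal E$ consists of the unit vectors of $\mathbb R^d$ and the rows of $[A\ B]$. Every $q_k$ is an affine function plus $\|v\|_W^2:=v^\top Wv$, where

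$$
W=\operatorname{diag}(Q_1,R)+[A\ B]^\top Q_2[A\ B]\succeq0 .
$$

Since each mode is convex, a point of $\mathcal L$ belongs to $\operatorname{conv}(\mathbf X)$ if and only if

$$
w\ge\underline w(v,z):=\min\Big\{\sum_kz_kq_k(v^k):\ \sum_kz_kv^k=v,\ v^k\in P_k\Big\},\tag{3}
$$

with $\min\emptyset=+\infty$. For a direction $\alpha\in\mathbb R^d$ and a *price* $\pi\in\mathbb R^d$, define

$$
\sigma_k(\alpha)=\max_{p\in P_k}\alpha^\top p,\qquad \psi_k(\pi)=\max_{p\in P_k}\{\pi^\top p-q_k(p)\},
$$

and let $v_k(\pi)$ attain the second maximum. The following **feasibility cuts** and **gradient cuts** are linear and hold in every mode:

$$
r(\alpha):=\sum_kz_k\sigma_k(\alpha)-\alpha^\top v\ge0,\qquad
s(\pi):=w-\pi^\top v+\sum_kz_k\psi_k(\pi)\ge0 .
$$

For fixed $z$, the function $\underline w(\cdot,z)$ is closed, proper and convex, with conjugate $\sum_kz_k\psi_k$. This gives the standard infinite description

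$$
\operatorname{conv}(\mathbf X)=\{\text{points of }\mathcal L\text{ with }s(\pi)\ge0\text{ for all }\pi\in\mathbb R^d\}.\tag{4}
$$

To obtain a finite one, we use the fact that two gradient cuts cannot both be nearly tight when their points of tangency are far apart. Given prices $\pi^1,\dots,\pi^\nu$, put

$$
s_i=s(\pi^i),\qquad \delta_{ij}=\sum_kz_k\|v_k(\pi^i)-v_k(\pi^j)\|_W^2 .
$$

Both are affine in the original variables. Recall that a symmetric matrix $M$ is copositive if $\lambda^\top M\lambda\ge0$ for all $\lambda\ge0$.

**Proposition 1.** For any prices $\pi^1,\dots,\pi^\nu$, the **distance cut** of order $\nu$,

$$
M:=\Big(\tfrac12(s_i+s_j-\delta_{ij})\Big)_{i,j\in[\nu]}\ \text{ is copositive},\tag{5}
$$

is convex and valid for $\operatorname{conv}(\mathbf X)$. It does not depend on the choice of maximizers.

*Proof.* Convexity holds because $M$ is affine in the variables. For $v\in P_k$, expanding $q_k$ at $v^*=v_k(\pi)$ and using the optimality of $v^*$ gives

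$$
q_k(v)-\pi^\top v+\psi_k(\pi)=\|v-v^*\|_W^2+(\nabla q_k(v^*)-\pi)^\top(v-v^*)\ge\|v-v^*\|_W^2.\tag{6}
$$

In particular, two maximizers differ by a vector in the kernel of $W$, so $\delta_{ij}$ is well defined.

Let $\lambda\ge0$ and $\mathbf 1^\top\lambda=1$. For any points $p^i$ with mean $\bar p=\sum_i\lambda_ip^i$,

$$
\sum_i\lambda_i\|v-p^i\|_W^2=\|v-\bar p\|_W^2+\sum_{i<j}\lambda_i\lambda_j\|p^i-p^j\|_W^2.\tag{7}
$$

At a point of $\mathbf X$ in mode $k$, (6) gives $s_i\ge\|v-v_k(\pi^i)\|_W^2$. Hence, by (7),

$$
\lambda^\top M\lambda=\sum_i\lambda_is_i-\sum_{i<j}\lambda_i\lambda_j\delta_{ij}\ge0.\tag{8}
$$

So (5) holds on $\mathbf X$, and by convexity on its hull. ∎

Known copositivity criteria express (5) without quantifiers or auxiliary variables. For $\nu=2$, it is a triangle inequality:

$$
s_1,s_2\ge0,\qquad \sqrt{s_1}+\sqrt{s_2}\ge\sqrt{\delta_{12}}.\tag{9}
$$

For $\nu=3$, let $\varepsilon_{ij}=(\sqrt{s_i}+\sqrt{s_j})^2-\delta_{ij}$. The criterion of [21] says that (5) is equivalent to (9) for the three pairs, together with

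$$
\varepsilon_{23}\sqrt{s_1}+\varepsilon_{13}\sqrt{s_2}+\varepsilon_{12}\sqrt{s_3}+\sqrt{\varepsilon_{12}\varepsilon_{13}\varepsilon_{23}}\ \ge\ 4\sqrt{s_1s_2s_3}.\tag{10}
$$

For any order, $M$ is copositive if and only if no principal submatrix has both a negative determinant and an entrywise nonnegative adjugate [22]. Here the adjugate of a $1\times1$ matrix is $1$. Thus (5) is a Boolean combination of polynomial inequalities of degree at most $\nu$, whose number depends only on $\nu$.

**Remark 2.** Consider a single variable $y$ with $gz\le y\le hz$ and cost $y^2$. For the prices $2g$ and $2h$, inequality (8) reads $w\ge2ty-t^2z$ with $t=\lambda_1g+\lambda_2h$. One cut (9) is therefore equivalent to the whole family of perspective cuts [8].

### B. One-dimensional state and control with many modes

**Proposition 3.** Let $d_x=d_y=1$. For $\chi\in\{x_1,x_2,y\}$, let $[\underline\chi_k,\overline\chi_k]$ be the range of $\chi$ in mode $k$. Within $\mathcal L$, the hull $\operatorname{conv}(\mathbf X)$ is described by the six feasibility cuts

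$$
\sum_kz_k\underline\chi_k\le\chi\le\sum_kz_k\overline\chi_k,\qquad \chi\in\{x_1,x_2,y\},
$$

and $O(m^2)$ distance cuts of order at most three.

This is the case $d=2$ of Theorem 6 below, which also specifies the prices. The next two remarks compare it with [1].

**Remark 4.** Take $m=2$, dynamics $x_2=x_1+y+3z_2$, cost $x_2^2+y^2$, and bounds $|x_1|\le1$, $|x_2|\le10$, $|y|\le10(z_1+z_2)$. For small prices $2\alpha$ on $x_2$ and $2\beta$ on $y$, the optimal $(x_2,y)$ in modes $0,1,2$ is

$$
(\alpha,0),\qquad(\alpha,\beta),\qquad\Big(1+\tfrac{\alpha+\beta}2,\,-1+\tfrac{\alpha+\beta}2\Big).
$$

These points share a price, so they solve (3) at their weighted mean. Let $z_0,z_1,z_2>0$, let $x_2=z_2$, and let $y$ be close to $-z_2$. Eliminating $\alpha$ and $\beta$ gives

$$
\underline w=2z_2+\frac{(2-z_2)(y+z_2)^2}{z_1(2-z_2)+z_2(1-z_2)} .
$$

The denominator is an irreducible quadratic that does not cancel. In contrast, every piece of a cut in [1] has a denominator that is a product of affine functions of $z$. If finitely many such cuts described the hull, one piece would equal the expression above on an open set of $(y,z_1,z_2)$. This contradicts unique factorization.

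**Remark 5.** The multi-mode cuts of [1] come from the disjunctions $\sum_{k\in K_1}z_k\in\{0,1\}$, $K_1\subseteq[m]$, imposed on the continuous relaxation. Take $x_2=\sum_{k=1}^m2^kz_k$, cost $x_2^2$ and wide bounds. At $z_k=4^{-k}$, $k\in[m]$, the hull requires $w\ge m$. Now average the modes within $K_1$ and within $K\setminus K_1$. This writes the point as a convex combination of points on the two sides of the disjunction. A group $K'$ contributes the cost

$$
\Big(\sum_{k\in K'\setminus\{0\}}2^{-k}\Big)^2\Big/\sum_{k\in K'}z_k\le4 .
$$

Hence $w=8$ satisfies all cuts from all two-way disjunctions.

### C. Arbitrary state and control dimensions

For a finite set $\Lambda$ spanning $\mathbb R^d$, let $\mathrm n(\Lambda)$ be the finite set of vectors of unit $\infty$-norm that are orthogonal to $d-1$ linearly independent members of $\Lambda$. Define

$$
\Gamma=\mathrm n(\mathcal E),\qquad \mathcal A=\mathrm n(\Gamma),\qquad \mathcal N=\mathrm n(\mathcal E\cup W\Gamma).
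$$

These sets contain the unit vectors and do not depend on the modes. Their sizes are bounded in terms of $d_x$ and $d_y$. Let $\mathcal H$ be the arrangement of the hyperplanes

$$
\{\pi:\ \beta^\top\pi=\beta^\top\nabla q_k(p)\},\qquad \beta\in\mathcal N,\quad k\in K,\quad p\text{ a vertex of }P_k .
$$

A *cell* is the closure of a connected component of the complement of these hyperplanes.

**Theorem 6.** For all $d_x,d_y,m\ge1$, the hull $\operatorname{conv}(\mathbf X)$ is the set of points of $\mathcal L$ that satisfy

1. the feasibility cut $r(\alpha)\ge0$ for every $\alpha\in\mathcal A$, and
2. the distance cut (5) for every nonempty set of at most $d+1$ vertices of a common cell of $\mathcal H$.

For fixed $d_x$ and $d_y$, there are $O(1)$ cuts of the first class and $O(m^d)$ of the second.

For a nonempty face $F$ of $P_k$, let $N_{k,F}$ be the cone of all $\rho$ such that every point of $F$ maximizes $\rho^\top v$ over $P_k$. This cone is generated by members of $\pm\mathcal E$. It is the recession cone of the *critical region*

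$$
\mathcal C_{k,F}=\nabla q_k(F)+N_{k,F}.
$$

By the optimality conditions, a point $p\in F$ with $\pi-\nabla q_k(p)\in N_{k,F}$ attains $\psi_k(\pi)$. Conversely, each $\pi$ lies in the region of the smallest face containing $v_k(\pi)$. So the regions of each mode cover $\mathbb R^d$.

The first lemma shows that, within critical regions, one distance cut accounts for all intermediate gradient cuts.

**Lemma 7.** Suppose that each $P_k$ has a face $F_k$ with $\pi^1,\dots,\pi^\nu\in\mathcal C_{k,F_k}$ and $\rho\in N_{k,F_k}$. Then, for all $\lambda\ge0$ with $\mathbf 1^\top\lambda=1$,

$$
s\Big(\sum_i\lambda_i\pi^i+\rho\Big)=\lambda^\top M\lambda+r(\rho).
$$

*Proof.* Let $\pi=\sum_i\lambda_i\pi^i+\rho$ and fix $k$. Choose $p^i\in F_k$ with $\pi^i-\nabla q_k(p^i)\in N_{k,F_k}$. We may take $v_k(\pi^i)=p^i$. Put $\bar p=\sum_i\lambda_ip^i\in F_k$. Since $\nabla q_k$ is affine, $\pi-\nabla q_k(\bar p)\in N_{k,F_k}$, and so $\bar p$ attains $\psi_k(\pi)$. Also $\rho^\top\bar p=\sigma_k(\rho)$.

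Vectors in $N_{k,F_k}$ are orthogonal to $\bar p-p^i$. Thus (6) holds with equality for the price $\pi^i$ and the point $\bar p$. Together with (7), this gives

$$
\begin{aligned}
\psi_k(\pi)&=\sigma_k(\rho)+\sum_i\lambda_i\big((\pi^i)^\top\bar p-q_k(\bar p)\big)\\
&=\sigma_k(\rho)+\sum_i\lambda_i\big(\psi_k(\pi^i)-\|\bar p-p^i\|_W^2\big)\\
&=\sigma_k(\rho)+\sum_i\lambda_i\psi_k(\pi^i)-\sum_{i<j}\lambda_i\lambda_j\|p^i-p^j\|_W^2 .
\end{aligned}
$$

Multiply by $z_k$, sum over $k$, and add $w-\pi^\top v$. ∎

The second lemma is a standard polyhedral fact, proved in Appendix A.

**Lemma 8.** Let $\Lambda$ be a finite set spanning $\mathbb R^d$. Let $U$ be a polytope whose edges are parallel to members of $\Lambda$, and let $N$ be a cone generated by members of $\pm\Lambda$. Then $U+N$ is an intersection of supporting half-spaces $\{\pi:\beta^\top\pi\le\beta^\top p\}$ with $\beta\in\mathrm n(\Lambda)$ and $p$ a vertex of $U$.

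*Proof of Theorem 6.* All listed cuts are valid. Conversely, take a point of $\mathcal L$ that satisfies them.

Along an edge of $P_k$, $d-1$ linearly independent constraints are tight, so the edge is parallel to a member of $\Gamma$. Every edge of the Minkowski sum $\sum_kz_kP_k$ is parallel to an edge of a summand, and the support function of the sum is $\sum_kz_k\sigma_k$. Lemma 8 with $\Lambda=\Gamma$ and $N=\{0\}$ therefore gives $v\in\sum_kz_kP_k$. Hence $r(\rho)\ge0$ for every $\rho\in\mathbb R^d$.

The polytope $\nabla q_k(F)$ is a translate of $2WF$. Its edges are parallel to members of $W\Gamma$, and its vertices are gradients at vertices of $P_k$. By Lemma 8 with $\Lambda=\mathcal E\cup W\Gamma$, every critical region is an intersection of half-spaces bounded by hyperplanes of $\mathcal H$. A region that contains an interior point of a cell thus contains the whole cell. It follows that each cell lies in a critical region of each mode.

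Now let $\pi\in\mathbb R^d$, and let $\mathcal C$ be a cell containing it. The cell is pointed, because $\mathcal N$ contains the unit vectors. By Carathéodory's theorem, $\pi=\sum_i\lambda_i\pi^i+\rho$, where the sum is a convex combination of at most $d+1$ vertices of $\mathcal C$ and $\rho$ is a recession direction of $\mathcal C$. If $\mathcal C\subseteq\mathcal C_{k,F_k}$, then $\rho\in N_{k,F_k}$. Lemma 7 gives

$$
s(\pi)=\lambda^\top M\lambda+r(\rho)\ge0 .
$$

By (4), the point belongs to $\operatorname{conv}(\mathbf X)$.

For fixed dimensions, each $P_k$ has $O(1)$ vertices. So $\mathcal H$ has $O(m)$ hyperplanes and $O(m^d)$ cells. Each cell has at most $|\mathcal N|$ facets, and hence $O(1)$ vertices. This proves the counts. ∎

When $d=2$, the operation $\mathrm n$ rotates directions by a right angle. Then $\mathcal A$ consists of the directions of $\pm\mathcal E$, and Proposition 3 follows.

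### D. Cut generation

The cuts need not be enumerated. Let $\Pi$ be the finite set of all vertices of $\mathcal H$.

**Proposition 9.** Given rational data and a rational point of $\mathcal L$, one can in polynomial time either certify that the point is in $\operatorname{conv}(\mathbf X)$ or find a violated cut. The cut is a feasibility cut with $\alpha\in\mathcal A$, or a distance cut with at most $d+1$ prices from $\Pi$. Here $d_x$, $d_y$ and $m$ are all part of the input.

The proof is in Appendix B. Since these cuts form a finite family, adding violated cuts one at a time terminates after finitely many rounds.

### E. Several periods

Applying Theorem 6 to each period of (1) gives the same bound as the full $(m+1)$-way extended formulation of each period, without copies of the continuous variables.

The proof uses only that the modes share their constraint normals and their cost Hessian. It therefore also covers mode-dependent state bounds. Likewise, it gives the exact hull of a block of consecutive periods, provided that each mode sequence of the block has its own indicator. In that case $v$ collects the first state and all controls of the block.

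## IV. Size of exact formulations

For fixed dimensions, Theorem 6 and the determinant criterion describe the hull by polynomial inequalities whose degrees sum to $O(m^d)$. This is optimal.

**Proposition 10.** For all $d_x,d_y,m\ge1$, there is an instance of (2) such that, in every Boolean combination of polynomial inequalities describing $\operatorname{conv}(\mathbf X)$, the degrees sum to at least $2m^d$.

The proof is in Appendix C. This bound does not exclude short formulas with many pieces, such as the sums of squared positive parts in [1]. We therefore consider a richer class of descriptions.

An *expression of depth* $0$ is a function that is affine in $(x_1,x_2,y,w)$ for each fixed $z$. Its dependence on $z$ is unrestricted. An expression of depth $h+1$ is the sum, maximum or minimum of any number of expressions of depth at most $h$, or the product of two of them. A *description of depth* $h$ is a Boolean combination of conditions $\varphi\ge0$, where each $\varphi$ has depth at most $h$. Its *length* is the number of occurrences of depth-$0$ expressions when it is written out in full.

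The original-space cuts of [1] have bounded depth. For fixed dimensions, Theorem 6 gives a description of bounded depth and length $O(m^d)$.

We say that a curve *alternates $T$ times* if it has $T+1$ successive points that lie alternately inside and outside $\operatorname{conv}(\mathbf X)$.

**Theorem 11.** In each case below, there is an instance of (2) and a parabola, along which $z$ is constant, that alternates $T$ times:

(a) $d_x,d_y\ge2$, $m\ge2d$, and $T=\lfloor m/(2d)\rfloor^{d}$;

(b) $d_x\ge12$, $d_y=m=1$, and $T=2^{\lfloor d_x/6\rfloor}$.

The proof is in Appendix D.

**Corollary 12.** Fix a depth $h$. For fixed $d_x,d_y\ge2$, descriptions of $\operatorname{conv}(\mathbf X)$ of depth $h$ need length $m^{d-o(1)}$ in the worst case. For two modes and one control, they need length $2^{\Omega(d_x)}$.

*Proof.* On the parabola, an expression of depth at most $h$ is a piecewise polynomial of degree at most $2^{h+1}$ in one parameter. A sum or product has at most as many pieces as its arguments have together. The upper or lower envelope of $N$ polynomial arcs of bounded degree has at most $N^{1+o(1)}$ pieces [23]. By induction on the depth, the expressions in a description of length $N$ have at most $N^{1+o(1)}$ pieces in total. Each piece changes sign a bounded number of times, so $T\le N^{1+o(1)}$. ∎

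In particular, no refinement of the multi-dimensional two-mode cuts of [1] that keeps bounded depth and polynomial length can be exact.

## V. Conclusion

Feasibility cuts and distance cuts describe the convex hull of the single-period HCP in the original variables, for every number of modes and all dimensions. The size of the description has the optimal exponent in the number of modes. Its constant grows quickly with the dimension, and for $d_x=m=1$ the formula in [1] is more compact. We have not tested the cuts computationally. It remains open whether nested formulas can lower the exponent when $d_x=1$ or $d_y=1$.

## Appendix

### A. Proof of Lemma 8

The polyhedron $U+N$ is the intersection of its supporting half-spaces. Each has the form $\alpha^\top\pi\le\alpha^\top p$, where $p$ is a vertex of $U$ that maximizes $\alpha$ over $U+N$.

Let $Z$ be the cone of all $\beta$ such that, for every $\gamma\in\Lambda$, the number $\beta^\top\gamma$ is zero or has the sign of $\alpha^\top\gamma$. This polyhedral cone contains $\alpha$. It is pointed because $\Lambda$ spans $\mathbb R^d$, and its extreme rays are spanned by members of $\mathrm n(\Lambda)$.

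Like $\alpha$, every $\beta\in Z$ is nonpositive on the generators of $N$ and on the edge directions of $U$ leaving $p$. So $p$ maximizes $\beta$ over $U+N$. Writing $\alpha$ as a nonnegative combination of extreme rays of $Z$ shows that its inequality is implied by inequalities of the stated form. ∎

### B. Proof of Proposition 9

We use two known results. Rational convex quadratic programs can be solved exactly, with multipliers, in polynomial time [24]. Next, suppose that linear optimization over a pointed rational polyhedron in $\mathbb R^d$ takes polynomial time. Then a rational point of it can be decomposed in polynomial time into a convex combination of at most $d+1$ vertices plus a nonnegative combination of extreme rays [25, Sec. 6.5]. The polyhedra below qualify, since they are projections of linear systems of polynomial size.

Suppose first that $v\notin\sum_kz_kP_k$. Linear programming gives $\rho$ with $r(\rho)<0$. Let $p_k$ be a vertex of $P_k$ that maximizes $\rho$. Intersect the cones $N_{k,\{p_k\}}$, $k\in K$, with a coordinate orthant containing $\rho$. The result is a pointed cone defined by inequalities with normals in $\Gamma$, so its extreme rays are spanned by members of $\mathcal A$. The function $r$ is linear on this cone. Decomposing $\rho$ therefore yields $\alpha\in\mathcal A$ with $r(\alpha)<0$.

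Otherwise, solve (3). If $w\ge\underline w(v,z)$, the point is in the hull. If not, an optimal multiplier $\pi$ of the equation in (3) satisfies $s(\pi)=w-\underline w(v,z)<0$. For each $k$, compute $v_k(\pi)$ and the smallest face $F_k$ containing it. Choose a vertex $p$ of some $P_j$ and a translated coordinate orthant with apex $\nabla q_j(p)$ that contains $\pi$. Intersect this orthant with all the regions $\mathcal C_{k,F_k}$.

The intersection is pointed and is cut out by half-spaces of $\mathcal H$, so its vertices lie in $\Pi$. Decompose $\pi=\sum_i\lambda_i\pi^i+\rho$ in it. Since $r(\rho)\ge0$, Lemma 7 gives $\lambda^\top M\lambda\le s(\pi)<0$. ∎

### C. Proof of Proposition 10

Let $x_2=x_1+\mathbf 1\sum_k2kz_k$, with $x_1\in[0,1]^{d_x}$ and $x_2\in[0,2m+1]^{d_x}$. Let $y\in[2k,2k+1]^{d_y}$ in mode $k\ge1$, and let the cost be $\|x_2\|^2+\|y\|^2$. Fix $z_k=1/m$ for $k\in[m]$. On this slice of $\mathcal L$, use the coordinates $\eta=(x_2,y)$ and $w$. Then $\underline w=\sum_{j=1}^dg(\eta_j)$, where

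$$
g(t)=\min\Big\{\tfrac1m\sum_{k=1}^mt_k^2:\ \tfrac1m\sum_{k=1}^mt_k=t,\ t_k\in[2k,2k+1]\Big\}.
$$

As $t$ increases through $[m+1,m+2]$, the optimal solution raises $t_1,\dots,t_m$ in turn. During the $k$-th stage, $g'(t)=2(k+1+m(t-m-1))$. So $g$ consists of $m$ distinct quadratics $g_1,\dots,g_m$.

The boundary of the hull in the slice therefore contains an open piece of each of the $m^d$ distinct irreducible quadrics $w=\sum_jg_{k_j}(\eta_j)$. Consider the polynomials of a description that are not identically zero on the slice. Their product vanishes at every boundary point, since otherwise membership would be locally constant there. The product is thus divisible by all $m^d$ quadrics, and its degree is at least $2m^d$. ∎

### D. Proof of Theorem 11

For a closed interval $I$, let $J_I(s)=\max_{t\in I}\{st-t^2/2\}$. This function is $C^1$, with second derivative $1$ inside $I$ and $0$ outside. Given triples $(\theta_j,I_j,\gamma_j)$ with $\theta_j>0$ and $\gamma_j\in\mathbb R^D$, the following two functions are conjugate:

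$$
\Phi(\xi)=\sum_j\theta_jJ_{I_j}(\gamma_j^\top\xi),\qquad
V(\eta)=\min\Big\{\tfrac12\sum_j\theta_jt_j^2:\ \sum_j\theta_jt_j\gamma_j=\eta,\ t_j\in I_j\Big\}.
$$

We first make $V$ oscillate around a parabola, and then realize $V$ in (2).

**Lemma 13.** Let $D\ge2$ and $p\ge1$ be integers, $T=p^D$, and $\tau_l=l/(2T)$. There are $2pD$ triples with $I_j\subseteq[0,1]$ and $\gamma_j\in\{e_i\pm e_{i+1}:i<D\}\cup\{e_D\}$, points $\xi^l\in[0,\frac12]^D$, a vector $a$, and numbers $a_0$ and $\epsilon>0$ such that, for $l=0,\dots,T$,

$$
\nabla\Phi(\xi^l)=a+2\tau_le_1,\qquad V(a+2\tau_le_1)=a_0+\tau_l^2-(-1)^l\epsilon.\tag{11}
$$

*Proof.* Put $h_1=1/2$ and $h_{i+1}=h_i/(2p)$. For $i<D$, let $\zeta_i:[0,h_i]\to[0,h_{i+1}]$ be continuous, with $\zeta_i(0)=0$ and slopes $\frac12,-\frac12,\frac12,\dots$ on $p$ equal subintervals. The maps $s\mapsto s\pm\zeta_i(s)$ are strictly increasing, with ranges in $[0,1]$. Define $C^1$ functions $\phi_i^\pm$, affine outside these ranges, by

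$$
\phi_i^\pm(0)=0,\qquad(\phi_i^\pm)'\big(s\pm\zeta_i(s)\big)=s\mp\zeta_i(s).
$$

Each has $p$ quadratic pieces, with second derivative $1/3$ or $3$. At the point $(s,\zeta_i(s))$, the function $(s,t)\mapsto\phi_i^+(s+t)+\phi_i^-(s-t)$ has gradient $(2s,-2\zeta_i(s))$. Integrating along the graph of $\zeta_i$ shows that its value there is $s^2-\zeta_i(s)^2$.

Next put $\Delta=h_D/p$ and $\epsilon=\Delta^2/8$. Let $\chi$ be the $C^1$ function on $[0,h_D]$ with $\chi(j\Delta)=(-1)^j\epsilon$ and $\chi'(j\Delta)=0$ for $j=0,\dots,p$, whose second derivative is constant and equal to $\pm1$ on each of the $2p$ consecutive intervals of length $\Delta/2$. Set $\phi_D(s)=s^2+\chi(s)$ on $[0,h_D]$ and extend it affinely to a $C^1$ function. Define

$$
\Phi_0(\xi)=\sum_{i<D}\big[\phi_i^+(\xi_i+\xi_{i+1})+\phi_i^-(\xi_i-\xi_{i+1})\big]+\phi_D(\xi_D).
$$

The univariate functions have $2pD$ quadratic pieces in total. Each piece gives a triple: its second derivative, its interval, and the direction in its argument. For these triples, $\Phi(\xi)=\Phi_0(\xi)+a^\top\xi-a_0$ for some $a$ and $a_0$.

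Follow the path $\xi_1=\tau$, $\xi_{i+1}=\zeta_i(\xi_i)$ for $\tau\in[0,\frac12]$. Along it, values and gradients telescope:

$$
\Phi_0(\xi)=\tau^2+\chi(\xi_D),\qquad\nabla\Phi_0(\xi)=2\tau e_1+\chi'(\xi_D)e_D .
$$

By induction, $\xi_i$ starts at $0$, moves with speed $2^{1-i}$, and reverses only at $0$ and $h_i$. Between $\tau_l$ and $\tau_{l+1}$, the coordinate $\xi_D$ travels the distance $2^{1-D}/(2T)=\Delta$. It therefore moves from one multiple of $\Delta$ to an adjacent one.

Let $\xi^l$ be the point at $\tau=\tau_l$. Then $\chi(\xi^l_D)=(-1)^l\epsilon$ and $\chi'(\xi^l_D)=0$. Equation (11) now follows from $V(\nabla\Phi(\xi))=\xi^\top\nabla\Phi(\xi)-\Phi(\xi)$. ∎

*Proof of part (a).* Apply Lemma 13 with $D=d$ and $p=\lfloor m/(2d)\rfloor$. Let $\eta_1,\eta_2$ be the first two entries of $x_2$. Let $\eta_3,\dots,\eta_d$ be the entries of $x_1$ and the controls $y_3,\dots,y_{d_y}$. The first two dynamics equations are

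$$
\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\eta_j=y_1+(-1)^iy_2+(Cz)_i,\qquad i=1,2,\tag{12}
$$

and the other entries of $x_2$ are zero. All state bounds are $[-2,2]$, as are the bounds on $y_3,\dots,y_{d_y}$ in the modes $k\ge1$. The cost is $(y_1^2+y_2^2)/2$. For fixed $z$, equation (12) determines $y_1$ and $y_2$ from $\eta$. So $(\eta,w)$ are coordinates on each slice of $\mathcal L$.

Give $\eta$ the price $\omega+\xi$, where $\omega_j=3j$ and $\xi\in(-1,1)^d$. These prices exceed $2$ and increase with $j$. The *profit* is $(\omega+\xi)^\top\eta$ minus the cost. For fixed $y_1,y_2$, it is maximized by filling each parity class in (12) from the largest index down. We create one mode for each triple $(\theta,I,\gamma)$. Write $\beta=\omega^\top\gamma$.

*Case $\gamma=e_i\pm e_{i+1}$.* For the plus sign, choose the control bounds so that $y_1=\beta+t$ and $y_2=0$, with $t\in I$. For the minus sign, take $y_1=0$ and $(-1)^iy_2=\beta+t$, with $t\in I$. Let $\bar\eta_j$ be $-2$ for $j<i$, $0$ for $j\in\{i,i+1\}$, and $2$ for $j>i+1$. Choose the column of $C$ so that $\bar\eta$ solves (12) at $t=0$. For a given $t$, the best $\eta$ is $\bar\eta+t\gamma$. The maximum profit is therefore

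$$
(\omega+\xi)^\top\bar\eta-\beta^2/2+J_I(\gamma^\top\xi).
$$

*Case $\gamma=e_d$.* Take $y_1=\beta+t$ and $(-1)^dy_2=\beta+t'$, with $t\in I$ and $t'\in[0,1]$. Let $\bar\eta_d=0$, let $\bar\eta_j=-2$ on the rest of the parity class of $d$, and let $\bar\eta_j=2$ on the other class. Choose the column of $C$ so that $\bar\eta$ solves (12) at $t=t'=0$. The sums over the two classes change by $t+t'$ and $t-t'$, so feasibility requires $t'\ge t$. Let $\mu>2$ be the lowest price in the other class. The best profit for given $t,t'$ is

$$
(\omega+\xi)^\top\bar\eta-\beta^2+\xi_d(t+t')-\tfrac12(t^2+t'^2)-\mu(t'-t).
$$

This decreases in $t'$, so $t'=t$ is optimal. The maximum profit is $(\omega+\xi)^\top\bar\eta-\beta^2+2J_I(\xi_d)$.

Give a mode the weight $z_k=\kappa\theta$ in the first case and $z_k=\kappa\theta/2$ in the second, where $\kappa>0$ makes the weights sum to one. Mode $0$ has weight zero. If $2pd<m$, add duplicate modes with weight zero. Summing the profits shows that, for some $b$ and $b_0$,

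$$
\max_\eta\{(\omega+\xi)^\top\eta-\underline w(\eta)\}=\kappa\Phi(\xi)+b^\top\xi+b_0\qquad\text{for all }\xi\in(-1,1)^d .
$$

The right side is differentiable, so the maximizer at $\xi^l$ is its gradient. By (11), this is $\eta(\tau_l)$, where $\eta(\tau)=b+\kappa(a+2\tau e_1)$. Hence

$$
\underline w(\eta(\tau_l))=\omega^\top\eta(\tau_l)-b_0+\kappa\big(a_0+\tau_l^2-(-1)^l\epsilon\big).
$$

Consider the parabola $\eta=\eta(\tau)$, $w=\omega^\top\eta(\tau)-b_0+\kappa(a_0+\tau^2)$. At $\tau_l$, it lies in the hull exactly when $l$ is even. ∎

*Proof of part (b).* Apply Lemma 13 with $D=\lfloor d_x/6\rfloor$ and $p=2$. Let $\mathcal I=\prod_jI_j\subset\mathbb R^{4D}$, let $c$ be its center, and let $\Theta$ be the matrix with columns $\theta_j\gamma_j$. Restrict the first $4D$ entries $x'$ of $x_1$ to the box $-\mathcal I$, and fix the other entries at zero. Use the abbreviations

$$
t=x'+2cz,\qquad g=\Theta t-az-2ye_1 ,
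$$

and define the dynamics by $x_2=(t,\ g+uz\mathbf 1,\ g-uz\mathbf 1,\ 0)$. The bounds are $-u\mathbf 1\le x_2\le u\mathbf 1$ and $0\le y\le z/2$. The cost is $\frac12\sum_j\theta_jt_j^2$. For a sufficiently large constant $u$, the bounds on $x_2$ are redundant in mode $0$ and are equivalent to $g=0$ in mode $1$.

Consider the line $z=\frac12$, $x'=-c$, $y=\tau/2$ in $\mathcal L$, for $\tau\in[0,\frac12]$. In any decomposition (3), mode $1$ has control $\tau$. If it has $t=t^1$, then mode $0$ has $t=-t^1$. Both satisfy the bounds on $x_1$ exactly when $t^1\in\mathcal I$. The two modes have equal cost, and $g=0$ reads $\Theta t^1=a+2\tau e_1$. Therefore $\underline w=V(a+2\tau e_1)$. By (11), the parabola $w=a_0+\tau^2$ over this line alternates $2^D$ times. ∎
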